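# A Classification of Symmetric Generalized Representer Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized representer theorem places a solution of a learning problem in a subspace $S(A)$ determined by the measurements $A$, provided that the regularizer is orthomonotone with respect to the map $S$. It does not say which maps exist, or which regularizers are orthomonotone. We answer both questions on separable real Hilbert spaces for symmetric maps, whose values are closed under orthogonal complements. No finite dimensionality or continuity of the map is assumed. Unless a bounded number of measurements exhausts some direct summand, $S(A)$ is the module generated by $A$ over a finite von Neumann algebra. The lower semicontinuous orthomonotone regularizers are then exactly the monotone functions of a Gram form on this algebra. Each of them has a unique smallest map of this kind. For an arbitrary symmetric map, the same description of the regularizers holds outside a summand that six measurements exhaust. Applications are given to multi-output regression, stochastic processes and translation invariant learning.

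**Keywords:** Representer Theorems, Subspace Valued Maps, Orthomonotone Functionals, von Neumann Algebras

## 1 Introduction

Representer theorems reduce an optimization problem over a large function space to one over a subspace fixed by the measurements. The classical version for quadratic penalties (Wahba, 1990) was extended to increasing functions of the norm by Schölkopf et al. (2001). Argyriou et al. (2009) proved a converse for differentiable regularizers, and a matrix analogue in which the regularizer is a monotone function of $W^TW$. The regularity assumptions were weakened by Dinuzzo and Schölkopf (2012) and Yu et al. (2013). Each of these results fixes the form of the subspace in advance and then finds the regularizers explicitly.

Argyriou and Dinuzzo (2014) let the form vary. They describe it by a subspace valued map $S$ that is $r$-regular, so that one measurement contributes at most $r$ dimensions. Diwale and Jones (2018) dropped this bound in order to treat infinite dimensional outputs, stochastic processes and $\ell_1$ penalties. In both works the criterion is orthomonotonicity, an inequality between the regularizer and the projections onto the subspaces $S(A)$.

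This criterion is close to a restatement of the representer theorem itself. It leaves open which representer theorems exist once $r$-regularity is removed, and what their regularizers look like. One family of examples comes from operator algebras, where $S(A)$ consists of combinations of the measurements with operator coefficients. Related sufficient conditions are known for reproducing kernel Hilbert modules (Hashimoto et al., 2021). There the algebra is part of the model.

We show that the algebra is forced. Our structural assumption is symmetry: if $B$ is orthogonal to $S(A)$, then so is $S(B)$. We call a map nondegenerate if, on every nonzero direct summand, no fixed number of measurements can make $S(A)$ fill the summand in the limit. The contributions are as follows.

1. The nondegenerate symmetric maps are exactly the maps $S(A)=\overline{\operatorname{span}}\,NA$, where $N$ is a finite von Neumann algebra of infinite multiplicity (Theorem 14).
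2. Their lower semicontinuous orthomonotone regularizers are exactly the monotone functions of the Gram form $a\mapsto\langle af,f\rangle$ on $N$. For any symmetric map, this holds outside a summand exhausted by six measurements (Theorem 13).
3. A lower semicontinuous regularizer that has a nondegenerate symmetric representer theorem has a unique strongest one (Theorem 15).

Section 2 introduces symmetric maps and a calculus of operator graphs. Section 3 constructs the algebra and proves the classification. Section 4 gives applications. The appendix proves Theorem 15.

## 2 Preliminaries

Throughout, $\mathcal H$ is a separable real Hilbert space and $[B]$ is the closed linear span of $B$. The orthogonal projection onto $X$ is $P_X$. We write $P_X^\perp=1-P_X$ and $X\ominus Y=X\cap Y^\perp$.

### 2.1 Algebras of Linear Operators

A *von Neumann algebra* $N$ is a strongly closed real algebra of bounded operators that contains $1$ and is closed under adjoints. Its commutant is $N'$. It is closed under polar decomposition, and $N+iN$ is a complex von Neumann algebra with commutant $N'+iN'$. We use the following standard facts (Takesaki, 1979; for real algebras see Li, 2003).

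**(F1)** If $D$ is a unital algebra closed under adjoints and $T\in D''$, there is a bounded sequence $T_n\in D$ with $T_n\to T$ and $T_n^*\to T^*$ strongly. This is Kaplansky's density theorem. The real case follows by taking real parts.

**(F2)** $N$ is *finite* if $N+iN$ has a faithful normal tracial state. The closed $N$-invariant subspaces then have a Murray–von Neumann dimension $\dim_N$. It is countably additive over orthogonal sums, invariant under isometries commuting with $N$, and positive on nonzero subspaces. Moreover $\dim_N[NA]\le |A|$.

**(F3)** If $N$ is not finite, some nonzero projection $z\in N$ satisfies $z\mathcal H\subseteq[Nx+Ny]$ for two vectors $x,y$. Indeed, the central projection onto the properly infinite part of $N+iN$ is fixed by complex conjugation, so it lies in $N$. A properly infinite algebra on a separable space has a cyclic vector $x+iy$.

**(F4)** $N$ has *infinite multiplicity* if $N'$ contains isometries $s_1,s_2,\dots$ with orthogonal ranges. By the Schröder–Bernstein theorem for projections, we can arrange $\sum_i s_is_i^*=1$. Then $N'$ is generated by the operators $s_iTs_j^*$ with $T\in N'$ and $i\ne j$. It is also generated by its projections. Indeed, an operator commutes with $s_iTs_j^*$ if it commutes with the projections onto $s_j\mathcal H$ and onto the graph of $s_iTs_j^*$ over $s_j\mathcal H$.

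### 2.2 Symmetric Subspace Valued Maps

**Definition 1 (Symmetric map).** A map $S$ from subsets of $\mathcal H$ to closed subspaces is *symmetric* if, for all $A$ and $B$,
$$A\subseteq S(A),\qquad B\perp S(A)\ \Longrightarrow\ S(B)\perp S(A).$$
Its values are called *$S$-subspaces*. A *word* is a finite, possibly empty, product of projections onto $S$-subspaces.

**Example 1 (Module maps).** For a von Neumann algebra $N$, the map $S_N(A)=[NA]$ is symmetric. The choice $N=\mathbb R$ gives the classical map $S_{\mathbb R}$. The diagonal algebra on $\ell_2$ gives the map $S_{proj}$ that Diwale and Jones (2018) use for the $\ell_1$ norm.

**Lemma 2 (Basic properties).** Let $S$ be symmetric. The $S$-subspaces are closed under orthogonal complements, intersections and closed spans, and $S(A)$ is the smallest one containing $A$. For every word $T$,
$$[T\,S(A)]=S(TA).\tag{1}$$

*Proof.* If $X$ is an $S$-subspace, then $X^\perp\subseteq S(X^\perp)$ and $S(X^\perp)\perp X$. Hence $X^\perp$ is an $S$-subspace. If $A\subseteq X$, then $A\perp X^\perp$, so $S(A)\subseteq X$. This gives minimality and closure under intersections. Closed spans follow by taking complements.

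It suffices to prove (1) for $T=P_X$. The space $[P_XS(A)]=X\ominus(X\cap S(A)^\perp)$ is an $S$-subspace containing $P_XA$, so it contains $S(P_XA)$. Conversely, $S(P_XA)\oplus X^\perp$ is an $S$-subspace containing $A$, so it contains $S(A)$. ∎

Symmetric maps are thus inclusive, closed and super additive in the terminology of Diwale and Jones (2018). They correspond exactly to the complete orthocomplemented sublattices of the lattice of closed subspaces. From now on $S$ is symmetric.

**Definition 3 (Nondegenerate map).** An $S$-subspace is

- *$k$-generated* if it equals $S(A)$ with $|A|\le k$, and *cyclic* if it is $1$-generated;
- *$k$-exhausted* if it is the closure of the union of an increasing sequence of $k$-generated subspaces;
- *central* if its projection commutes with all words.

The map $S$ is *nondegenerate* if no nonzero central $S$-subspace is $k$-exhausted for any finite $k$.

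Central subspaces are the direct summands of $S$. On a $k$-exhausted summand, the representer theorem gives no reduction in the worst case once there are $k$ scalar measurements.

#### 2.2.1 Graphs of Linear Operators

We recover operators from subspaces through their graphs, as in the coordinatization of von Neumann (1960).

**Definition 4 (Link).** A *link* on an $S$-subspace $U$ is a bounded linear operator $a:U\to U^\perp$ whose graph $G(a)=\{u+au:u\in U\}$ is an $S$-subspace.

**Lemma 5 (Calculus of links).**

(a) The restriction of a link $a$ on $U$ to an $S$-subspace of $U$ is a link, and $[aS(A)]=S(aA)$ for $A\subseteq U$.

(b) A bounded operator $a:U\to U^\perp$ is a link if it restricts to links on a family of $S$-subspaces with closed span $U$.

(c) If $a$ is a link on $U$ and $X\perp U$ is an $S$-subspace, then $P_Xa$ is a link.

Now let $U,X,Y$ be mutually orthogonal $S$-subspaces. Let $c$ be a link on $U$ with range in $X$, and let $a,b:X\to Y$ be bounded.

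(d) If $a$ is a link, so is $ac$. If $ac$ is a link, so is the restriction of $a$ to $[cU]$.

(e) If $a$ and $b$ are links, so is the restriction of $a+b$ to $[cU]$.

*Proof.* (a) The restriction to $V$ has graph $G(a)\cap(V\oplus U^\perp)$. Next let $E=S(\{u+au:u\in A\})\subseteq G(a)$. Since $P_U$ is bounded below on $G(a)$, the space $P_UE$ is closed. By (1) it equals $S(A)$. Thus $E$ is the graph of $a$ over $S(A)$, and applying (1) with $P_U^\perp$ gives the formula.

(b) The graph of $a$ is the closed span of the graphs of the restrictions.

(c) We have $G(P_Xa)=P_{U\oplus X}G(a)$, and this space is closed.

(d) Under either hypothesis,
$$\{u+cu+acu:u\in U\}=(G(c)\oplus Y)\cap(U\oplus G(a))=(G(c)\oplus Y)\cap(G(ac)\oplus X)$$
is an $S$-subspace. Its projection onto $U\oplus Y$ is $G(ac)$. The closure of its projection onto $X\oplus Y$ is the graph of $a$ over $[cU]$.

(e) The space $G(ac)+G(b)=\{u+x+acu+bx:u\in U,\,x\in X\}$ is closed, so it is an $S$-subspace. Its intersection with $G(c)\oplus Y$ is $\{u+cu+(a+b)cu:u\in U\}$. Project onto $X\oplus Y$ and take the closure. ∎

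### 2.3 Orthomonotone Functionals

**Definition 6 (Orthomonotone functional).** A functional $\Omega:\mathcal H\to\mathbb R\cup\{+\infty\}$ is *orthomonotone* with respect to $S$ if $\Omega(f+g)\ge\max\{\Omega(f),\Omega(g)\}$ whenever $f\in S(A)$ and $g\perp S(A)$.

This is the definition of Diwale and Jones (2018). For symmetric $S$ it says that $\Omega\circ P_X\le\Omega$ for every $S$-subspace $X$.

Consider the objectives $J(f)=C(Lf)+\Omega(f)$, where $L$ is a bounded operator into an arbitrary Hilbert space and $C$ is lower semicontinuous. We say that $\Omega$ *has a representer theorem* for $S$ if every such $J$ has the same infimum over $S(\operatorname{ran}L^*)$ as over $\mathcal H$.

**Lemma 7 (Representer criterion).** $\Omega$ has a representer theorem for a symmetric map $S$ if and only if it is orthomonotone with respect to $S$.

*Proof.* For $X=S(\operatorname{ran}L^*)$ we have $LP_X=L$, so orthomonotonicity gives $J(P_Xf)\le J(f)$. In particular, minimizers project to minimizers. Conversely, given $X$ and $f$, take $L=P_X$, and let $C$ be $0$ at $P_Xf$ and $+\infty$ elsewhere. This gives $\Omega(P_Xf)\le\Omega(f)$. ∎

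**Remark (Role of symmetry).** The criterion can fail without symmetry. On $\mathbb R^2$, let $S(A)$ be the smallest of $0$, $\mathbb R\times0$ and $\mathbb R^2$ that contains $A$. Then $\Omega(s,t)=s^2+2t^2/(1+s^2)$ has a representer theorem, although $\Omega(0,2)>\Omega(1,2)$.

**Definition 8 (Gram order).** For a von Neumann algebra $N$, the *Gram form* of $f$ is the functional $\Gamma_f(a)=\langle af,f\rangle$ on $N$. We write $f\preceq_N g$ if $\Gamma_f\le\Gamma_g$ on positive operators, that is,
$$\|af\|\le\|ag\|\quad\text{for all }a\in N.$$

Every contraction $T\in N'$ satisfies
$$Tf\preceq_N f,\tag{2}$$
because $\|aTf\|=\|Taf\|\le\|af\|$. So every monotone function of the Gram form is orthomonotone with respect to $S_N$.

## 3 Classification of Representer Theorems

The axioms supply no operator graphs. We first produce links by a maximality argument, then use them to build the algebra, and finally prove the classification.

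### 3.1 Existence of Links

**Proposition 9 (Links beyond a maximal cyclic chain).** There is a $1$-exhausted $S$-subspace $Q$ such that $R=Q^\perp$ has the following property. If $X\subseteq R$ is an $S$-subspace and $T$ is a product of projections onto $S$-subspaces of $R$, then $P_X^\perp T|_X$ is a link.

*Proof.* Fix an orthonormal basis $(e_j)$ and put $\varphi(X)=\sum_j2^{-j}\|P_Xe_j\|^2$. This function is bounded, additive over orthogonal sums, and positive for $X\ne0$. Starting with $z_0=0$, choose $z_n$ such that $S(z_n)\supseteq S(z_{n-1})$ and
$$\varphi(S(z_n))\ge\sup\{\varphi(S(z)):S(z)\supseteq S(z_{n-1})\}-1/n.$$
Let $Q$ be the closure of $\bigcup_nS(z_n)$. We claim that for every $y\in R$,
$$D:=R\cap\bigcap_{n\ge1}S(z_n+y)=0.\tag{3}$$
Apply $P_Q+P_D$ to $S(z_n+y)$. The image contains $D$, so it equals $P_QS(z_n+y)\oplus D$. By (1), its closure is cyclic and equals $S(z_n)\oplus D$. The choice of $z_n$ gives $\varphi(D)\le1/n$ for all $n$, which proves (3).

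Put $T_1=P_{R\ominus X}$ and $T_2=P_{R\ominus X}TP_X$. The graph of $P_X^\perp T|_X$ is $\{w\in R:T_1w=T_2w\}$. Take $w$ in this graph and put $y=T_1w=T_2w$.

Both $P_Q+T_1$ and $P_Q+T_2$ are words, since they are products of projections $P_{Q\oplus Z}$ with $Z\subseteq R$. Both send $z_n+w$ to $z_n+y$. By (1), both send $S(z_n+w)$ into $S(z_n+y)$. Taking their difference gives
$$(T_1-T_2)P_R\,S(z_n+w)\subseteq R\cap S(z_n+y).$$
The space $P_RS(z_n+w)$ is dense in $S(w)$ for every $n$. Hence $(T_1-T_2)S(w)=0$ by (3). The graph therefore contains $S(w)$ for each of its elements $w$, so it is an $S$-subspace. ∎

The next proposition spreads these links over a direct summand.

**Proposition 10 (Splitting).** For every $k\ge4$ there is a decomposition $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ into central $S$-subspaces such that $\mathcal H_0$ is $(k+2)$-exhausted and the following holds.

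> $(M_k)$ If $X\subseteq F\subseteq\mathcal H_1$ are $S$-subspaces and $F$ is $k$-generated, then $X$ is the closed span of the ranges of a family of links with domains in $\mathcal H_1\ominus F$.

*Proof.* Take $Q$ and $R$ from Proposition 9. Call an $S$-subspace of $R$ *$R$-central* if it is invariant under the projections onto all $S$-subspaces of $R$.

Choose a maximal orthogonal family $(Z_i)$ of nonzero, $R$-central, $(k+1)$-generated subspaces. The family is countable. Its sum $Z$ is also $(k+1)$-generated. To see this, let $x_{i0},\dots,x_{ik}$ generate $Z_i$, scaled to have norm at most $2^{-i}$. The $S$-subspace generated by the $k+1$ vectors $\sum_ix_{ij}$ is invariant under each $P_{Z_i}$, so it contains every $x_{ij}$.

By maximality, $R_1=R\ominus Z$ contains no nonzero $R$-central $(k+1)$-generated subspace. Let $\mathcal H_1$ be the closed span of the spaces $TR_1$ over all words $T$. It is a central $S$-subspace. Its complement $\mathcal H_0$ lies in $Q\oplus Z$, which is $(k+2)$-exhausted. Projecting the exhausting sequence onto $\mathcal H_0$ shows that $\mathcal H_0$ is $(k+2)$-exhausted.

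For $S$-subspaces $X\subseteq F$, say that $X$ is *covered outside $F$* if it is the closed span of the ranges of a family of links with domains in $R_1\cap F^\perp$. Call $X$ *reachable* if it is covered outside itself.

*Step 1. If $X\subseteq R_1\cap F$ and $F$ is $(k+1)$-generated, then $X$ is covered outside $F$.*

Put $U=R_1\cap F^\perp$. Let $W$ be the closed span of the spaces $TU$, where $T$ ranges over products of projections onto $S$-subspaces of $R$. Then $W\subseteq R_1$, and $R_1\ominus W$ is $R$-central. It lies in $R_1\ominus U=[P_{R_1}F]$, so it is $(k+1)$-generated by (1). Hence $W=R_1$. The operators $P_XT|_U$ are links by Proposition 9, and their ranges have closed span $X$.

*Step 2. A reachable $X$ is covered outside every $k$-generated $F\supseteq X$.*

By Lemma 5(a), $X$ is the closed span of ranges of links $a$ on cyclic subspaces $U\subseteq R_1\cap X^\perp$. By Step 1, each such $U$ is covered outside $[F+U]$ by links $c$. The operators $ac$ are links by Lemma 5(d), and they cover $X$ outside $F$.

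*Step 3. If $X$ is cyclic and reachable and $E$ is an $S$-subspace, then $Y=[P_EX]$ is cyclic and reachable.*

It is cyclic by (1). By Step 2, $X$ is covered outside $[X+Y]$ by links $a$. The operators $P_Ea=P_Ya$ are links by Lemma 5(c), and they cover $Y$.

By Steps 1 and 3, $\mathcal H_1$ is the closed span of cyclic reachable subspaces. Projecting them onto $F$ shows that the same is true of every $S$-subspace $F\subseteq\mathcal H_1$. If $F$ is $k$-generated, Step 2 now shows that it is covered outside $F$. Composing the covering links with $P_X$ gives $(M_k)$, by Lemma 5(c). ∎

### 3.2 The Algebra of a Symmetric Map

In this subsection we work inside $\mathcal H_1$. Let $N$ be the algebra of bounded operators on $\mathcal H_1$ that commute with all words, and let $M=N'$. Every $S$-subspace is $N$-invariant, so $S_N(A)\subseteq S(A)$. Every link commutes with $N$, since its domain and its graph are $N$-invariant.

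A *dyadic combination* is a finite linear combination of words with dyadic rational coefficients. These operators approximate every element of $M$ in the sense of (F1).

**Proposition 11 (Dyadic combinations give links).** For every $S$-subspace $X\subseteq\mathcal H_1$ and every dyadic combination $T$, the operator $P_X^\perp T|_X$ is a link.

*Proof.* By Lemma 5(a,b), each assertion below needs to be checked only on cyclic domains.

*Step 1. If $a$ is a link on $U$, $T$ is a word and $TaU\perp U$, then $Ta$ is a link.*

We use induction on the length of $T$. The empty word is trivial. Let $T=P_ET'$ and $U=S(u)$, and put
$$F=S(\{u,\;au,\;T'au,\;Tau\}),\qquad Y=S(Tau).$$
Let $c$ be a link with domain orthogonal to $F$ and range in $U$. Since $aU\subseteq S(au)\subseteq F$, the operator $ac$ is a link by Lemma 5(d). The range of $T'ac$ lies in $S(T'au)\subseteq F$, so $T'ac$ is a link by induction. Then $Tac=P_YT'ac$ is a link by Lemma 5(c).

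By Lemma 5(d), $Ta$ restricts to a link on the closed range of $c$. These ranges have closed span $U$ by $(M_k)$, so Lemma 5(b) applies.

*Step 2. If $T$ is a word and $TX\perp X$, then $T|_X$ is a link.*

Let $X=S(x)$ and $F=S(\{x,Tx\})$. For each link $c$ supplied by $(M_k)$, the operator $Tc$ is a link by Step 1. Apply Lemma 5(d,b). Since $P_X^\perp T$ is a word whenever $T$ is, this proves the proposition for words.

*Step 3. If $a$ and $b$ are links on $X$, then so are $a+b$ and $a/2$.*

Let $X=S(x)$ and $F=S(\{x,ax,bx\})$, and take the links $c$ supplied by $(M_k)$. The sum is a link by Lemma 5(e,b). In particular, each $2c$ is a link. Since $(a/2)(2c)=ac$ is a link, Lemma 5(d,b) shows that $a/2$ is one.

It remains to treat negative coefficients. For a word $T=P_1\cdots P_n$, expand $1=\prod_i(P_i+(1-P_i))$. This shows that $1-T$ is a sum of words. Thus $-P_X^\perp T|_X=P_X^\perp(1-T)|_X$ is a link. ∎

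**Lemma 12 (Finiteness and orthogonal copies).** The algebra $N$ is finite. If $F\subseteq\mathcal H_1$ is $(k-1)$-generated and $g\in\mathcal H_1$, there is a partial isometry $v\in M$ with initial space $[Ng]$ and range orthogonal to $F$.

*Proof.* First, a projection $z\in N$ whose range lies in a $k$-generated subspace $E$ must vanish. Indeed, for every link $c$ with domain $U\perp E$, we have $zcu=czu=0$ for $u\in U$. Then $(M_k)$ gives $zE=0$, so $z=0$. Together with (F3), this proves that $N$ is finite.

Let $e\in M$ project onto $[Ng]$. By Zorn's lemma, take a maximal partial isometry $v\in M$ with $v^*v\le e$ and $vv^*\le P_F^\perp$. Then
$$(P_F^\perp-vv^*)\,M\,(e-v^*v)=0,$$
since the polar part of a nonzero element would extend $v$.

The projection $z$ onto $[M(e-v^*v)\mathcal H_1]$ belongs to $M'=N$. By the displayed equation, its range lies in $F\oplus\operatorname{ran}v=F\oplus[Nvg]$. This space is contained in the $k$-generated subspace $S(F\cup\{vg\})$. Hence $z=0$ and $v^*v=e$. ∎

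### 3.3 Necessary and Sufficient Conditions

**Theorem 13 (Regularizers of an arbitrary symmetric map).** Let $S$ be symmetric. There are a decomposition $\mathcal H=\mathcal H_0\oplus\mathcal H_1$ into central $S$-subspaces and a finite von Neumann algebra $N$ on $\mathcal H_1$ with the following properties.

1. $\mathcal H_0$ is $6$-exhausted.
2. $S_N(A)\subseteq S(A)$ for all $A\subseteq\mathcal H_1$.
3. A lower semicontinuous $\Omega$ is orthomonotone with respect to $S$ if and only if $\Omega(\cdot+g)$ is orthomonotone on $\mathcal H_0$ for each $g\in\mathcal H_1$, and
$$\Omega(f_0+f)\le\Omega(f_0+g)\quad\text{for all }f_0\in\mathcal H_0\text{ and all }f\preceq_Ng\text{ in }\mathcal H_1.\tag{4}$$

*Proof.* Use Proposition 10 with $k=4$, and the algebra of Section 3.2. Only the third assertion remains to be proved. Every $S$-subspace splits as $X_0\oplus X_1$ with $X_i\subseteq\mathcal H_i$, so sufficiency follows from (2).

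For necessity, fix $f_0$ and put $\Psi(g)=\Omega(f_0+g)$ on $\mathcal H_1$. The set $\Sigma$ of bounded operators $T$ with $\Psi\circ T\le\Psi$ contains all words. It is closed under products and, by lower semicontinuity, under strong limits.

For bounded $a:F\to F^\perp$, the projection onto $G(a)$ is $(\iota+a)(1+a^*a)^{-1}(\iota+a)^*$, where $\iota$ is the inclusion of $F$. This expression converges strongly along the sequences in (F1). Proposition 11 therefore gives
$$P_{G(m|_F)}\in\Sigma\quad\text{for every }S\text{-subspace }F\subseteq\mathcal H_1\text{ and }m\in M\text{ with }mF\perp F.\tag{5}$$

Let $f\preceq_Ng$. Define $T(ag)=af$ for $a\in N$, and $T=0$ on $[Ng]^\perp$. This gives a contraction $T\in M$ with $Tg=f$. Let $T=wp$ be its polar decomposition, and let $e$ project onto $[Ng]$. Put $F=S(\{f,g\})$ and take $v$ from Lemma 12.

*The positive part.* For $0<\varepsilon<1$, the operator $p_\varepsilon=(1-\varepsilon)p+\varepsilon e$ is an invertible positive contraction in $eMe$. With $m=v(p_\varepsilon^{-1}-e)^{1/2}$,
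$$P_FP_{G(m|_F)}\,g=(1+m^*m)^{-1}g=p_\varepsilon g.$$
By (5) and lower semicontinuity, $\Psi(pg)\le\Psi(g)$.

*The isometric part.* We adapt the small rotation argument of Dinuzzo and Schölkopf (2012). Let $u\in M$ be a partial isometry with initial space in $F$ and range orthogonal to $F$. For $x$ in its initial space, put $x_\theta=\cos\theta\,x+\sin\theta\,ux$. For $0\le\theta<\pi/2$, let $\Pi_\theta\in\Sigma$ project onto $G(\tan\theta\,u|_F)$. This graph contains $x_\theta$ and is orthogonal to $x_{\theta+\pi/2}$, so
$$\Pi_\theta x_{\theta'}=\cos(\theta-\theta')\,x_\theta.$$
Passing from $\theta'\in[0,\pi/2]$ to $\theta$ in $n$ equal steps gives
$$\Psi\big(\cos^n((\theta-\theta')/n)\,x_\theta\big)\le\Psi(x_{\theta'}).$$
Letting $n\to\infty$ yields $\Psi(x_\theta)\le\Psi(x_{\theta'})$. Lower semicontinuity extends this to $\theta=\pi/2$. Hence $\Psi(ux)=\Psi(x)$.

Apply this to $(u,x)=(v,pg)$ and to $(u,x)=(vw^*,f)$. The operator $vw^*$ is a partial isometry with initial space $[Nf]\subseteq F$, and $vw^*f=vpg$. Therefore
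$$\Psi(f)=\Psi(vpg)=\Psi(pg)\le\Psi(g).\qquad∎$$

For nondegenerate maps, the inclusion $S_N(A)\subseteq S(A)$ is an equality.

**Theorem 14 (Classification of nondegenerate maps).** The correspondence $N\mapsto S_N$ is a bijection from the finite von Neumann algebras of infinite multiplicity on $\mathcal H$ onto the nondegenerate symmetric maps. For such $N$, a lower semicontinuous $\Omega$ has a representer theorem for $S_N$ if and only if
$$\Omega(f)=h(\Gamma_f)$$
for a nondecreasing function $h$ on the Gram forms.

*Proof.* Let $N$ be finite and of infinite multiplicity. By (F4), the projections onto $S_N$-subspaces generate $N'$, so $S_N$ determines $N$. A nonzero central subspace is invariant under the isometries $s_i$, so it has infinite $\dim_N$. A $k$-exhausted subspace has $\dim_N\le k$ by (F2). Thus $S_N$ is nondegenerate.

Conversely, let $S$ be nondegenerate. Then $\mathcal H_0=0$ in Proposition 10 for every $k$. The commutant $N$ of the words is finite, and Lemma 12 applies to every finitely generated $F$.

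*Infinite multiplicity.* Write $\mathcal H=\bigoplus_j[Ng_j]$ and enumerate the pairs $(i,j)$ with $i\ge1$. By Lemma 12, choose successively partial isometries $v_{ij}\in N'$ with initial spaces $[Ng_j]$ and mutually orthogonal ranges. This is possible because the earlier ranges lie in a finitely generated $S$-subspace. The sums $s_i=\sum_jv_{ij}$ are isometries with orthogonal ranges.

*Equality of the maps.* By Lemma 2, it suffices to show that $X=S(x)$ equals $[Nx]$ for each $x$. Let $\eta\in X\ominus[Nx]$. We use a gliding hump argument to show that $\eta=0$.

Put $F_0=X$. Given a finitely generated $F_{n-1}\supseteq X$, Lemma 12 gives a partial isometry $v_n\in N'$ with initial space $[N\eta]$ and range orthogonal to $F_{n-1}$. Put $\zeta_n=v_n\eta$. Then $v_nx=0$ and $v_n^*\zeta_n=\eta$. By (F1), there is a dyadic combination $T_n$ with
$$\|T_nx\|\le2^{-n},\qquad\|T_n^*\zeta_n-\eta\|\le2^{-n}.$$
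By Proposition 11, $a_n=P_{F_{n-1}}^\perp T_n|_X$ is a link. Put $y_n=a_nx$, $Y_n=S(y_n)$ and $F_n=F_{n-1}\oplus Y_n$.

Let $\gamma\in S(x+\sum_ny_n)$ and $\xi=P_X\gamma$. By (1),
$$\xi+P_{Y_n}\gamma\in S(x+y_n)\subseteq G(a_n).$$
Thus $a_n\xi=P_{Y_n}\gamma$, which tends to $0$ because the $Y_n$ are orthogonal. Since $\|\zeta_n\|=\|\eta\|$ and $\zeta_n\perp F_{n-1}$,
$$\langle\xi,\eta\rangle=\lim_n\langle\xi,T_n^*\zeta_n\rangle=\lim_n\langle a_n\xi,\zeta_n\rangle=0.$$
By (1), these vectors $\xi$ are dense in $X$. Hence $\eta=0$ and $S=S_N$.

The description of the regularizers follows from Lemma 7 and Theorem 13 with $\mathcal H_0=0$. ∎

**Theorem 15 (Strongest representer theorem).** Suppose that a lower semicontinuous $\Omega$ has a representer theorem for some nondegenerate symmetric map. Then among all such maps there is a unique $S_\Omega$ satisfying $S_\Omega(A)\subseteq S(A)$ for every other such map $S$ and every $A$.

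The proof is given in the appendix.

**Remark (Relation to previous works).** The regularizers in Theorem 14 reduce, for $N=\mathbb R$, to the radial functions of Dinuzzo and Schölkopf (2012). For a matrix algebra they reduce to the functions $h(W^TW)$ of Argyriou et al. (2009). The theorem also identifies what removing $r$-regularity gains for nondegenerate symmetric maps. The bound $\dim S(A)\le r|A|$ always survives as $\dim_NS(A)\le|A|$, for a dimension function that the axioms never mention.

In lattice theory, the closest antecedents are the coordinatization theorem of von Neumann (1960), the theorem of Solèr (1995), and the characterization of projection lattices by Bunce and Wright (1984). They start, respectively, from a modular lattice with a frame, a Hermitian space over a division ring, and geometric conditions on a state space. We start from a concrete sublattice with none of this structure. The use of infinitely many orthogonal directions to force continuity goes back to Kakutani and Mackey (1946).

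## 4 Application Examples

### 4.1 Multi-Output Regression

Let $S$ be symmetric with $\dim S(x)\le r$ for all $x$. In Theorem 13 we then have $\dim\mathcal H_0\le6r$.

We also have $\dim N\le r$. To see this, choose $x\in\mathcal H_1$ with $\dim Nx$ maximal. Suppose that $ax=0$ but $ag\ne0$ for some $a\in N$ and $g\in\mathcal H_1$. Take $v$ from Lemma 12 with $F=S(x)$. Then $P_F$ maps $N(x+vg)$ onto $Nx$ and kills the nonzero vector $avg$, which contradicts maximality. Hence $a\mapsto ax$ is injective.

By the structure theorem for finite dimensional real $C^*$-algebras, $N$ is a sum of matrix algebras $M_{n_i}(\mathbb F_i)$, where each $\mathbb F_i$ is the real, complex or quaternion numbers. A vector in $\mathcal H_1$ is a list $(W_1,\dots,W_q)$, where $W_i$ has $n_i$ columns in a Hilbert space over $\mathbb F_i$. Every lower semicontinuous orthomonotone regularizer therefore has the form
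$$\Omega=h(f_0,\;W_1^*W_1,\dots,W_q^*W_q),\qquad\sum_in_i^2\dim_{\mathbb R}\mathbb F_i\le r,$$
with $h$ nondecreasing in each matrix argument for the semidefinite order. Apart from at most $6r$ coordinates, the model is a collection of multi-output problems.

### 4.2 Learning Stochastic Processes

Let $\mathcal H=L^2(\Theta,\mathcal F,\mathbb P;\mathcal K)$ be separable, where $\mathcal K$ is an infinite dimensional reproducing kernel Hilbert space with kernel $K$. The algebra $L^\infty(\mathcal F)$ is finite and has infinite multiplicity. Its map is the *pathwise* map. For observations of the process at $x_1,\dots,x_m$, it gives solutions $\sum_iz_i(\theta)K(\cdot,x_i)$ with random coefficients.

Let $S$ be any symmetric map with $S(A)\subseteq S_{L^\infty(\mathcal F)}(A)$ for all $A$. Every closed $L^\infty(\mathcal F)$-invariant subspace is an $S$-subspace. By (F4), an operator that commutes with all words of $S$ therefore lies in $L^\infty(\mathcal F)$. In particular, a central subspace that is $k$-exhausted for $S$ has both properties for the pathwise map, so it is zero.

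Theorem 14 now gives $S=S_N$ for a von Neumann subalgebra $N$ of $L^\infty(\mathcal F)$. Thus $N=L^\infty(\mathcal G)$ for a sub-$\sigma$-algebra $\mathcal G$. The lower semicontinuous regularizers with a representer theorem for $S$ are exactly those of the form
$$\Omega(f)=h\big(\mathbb E[\,\|f\|_{\mathcal K}^2\mid\mathcal G\,]\big),$$
with $h$ nondecreasing for the almost sure order.

This lists every symmetric refinement of the pathwise theorem. The penalty $\mathbb E\|f\|_{\mathcal K}^2$ of Diwale and Jones (2018) corresponds to the trivial $\sigma$-algebra. The conditional value at risk of $\|f\|_{\mathcal K}^2$ is admissible for $\mathcal G=\mathcal F$. On a nontrivial probability space, the mean plus the variance of $\|f\|_{\mathcal K}^2$ is not monotone, so it has none of these representer theorems.

### 4.3 Translation Invariant Learning

Let $\Lambda$ be a countable group, let $\mathcal H=\ell_2(\Lambda;\mathcal K)$, and let $S(A)$ be the closed span of all left translates of $A$. Then $S=S_N$, where $N$ is the real group von Neumann algebra. It is finite and has infinite multiplicity.

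A lower semicontinuous regularizer has a representer theorem for $S$ exactly when it is a monotone function of the autocorrelation $t\mapsto\langle f(t^{-1}\cdot),f\rangle$. Here one autocorrelation dominates another if their difference is positive definite. For $\Lambda=\mathbb Z$, these regularizers are the monotone functionals of the power spectrum $\|\hat f(\omega)\|^2$. For a nonabelian free group, $N+iN$ is a factor of type $\mathrm{II}_1$. The classification therefore cannot be stated with matrix algebras and function algebras alone.

### 4.4 Degenerate Maps

Each theorem needs its exception for degenerate summands.

1. The map $S_{proj}$ on $\ell_2$ is $1$-exhausted. Every $\sum_i\psi(f_i)$ with $\psi\ge\psi(0)=0$ is orthomonotone for it, even when $\psi$ is not monotone in $|f_i|$. So (4) can fail on an exhausted summand.
2. In $\mathbb R^2$, the two axes and the two diagonals, together with $0$ and $\mathbb R^2$, define a symmetric map. Only scalars commute with its projections, but it is not $S_{\mathbb R}$. Hence it is not a module map.
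3. The nuclear norm on $2\times2$ matrices is orthomonotone for the module maps of left and of right multiplication. For a common symmetric refinement, the matrices with vanishing first entry would form an $S$-subspace. But deleting the first entry of the all-ones matrix raises its nuclear norm from $2$ to $\sqrt5$. So this norm has no smallest symmetric map.

## 5 Conclusion

Every nondegenerate symmetric representer theorem is a theorem about a module over a finite von Neumann algebra. Its lower semicontinuous regularizers are the monotone functions of the Gram form, and each of them determines a smallest such algebra.

We do not know whether the constant six in Theorem 13 is optimal. We also have not classified the exhausted summands or the maps without symmetry. The latter include the map that sends a set of operators to the $L^2$ space of the tracial von Neumann algebra they generate. Whether finitely many vectors can generate the whole space under that map is a form of the generator problem, whose solution was only recently announced (OpenAI, 2026).

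## Appendix A. Proof of Theorem 15

Let $\Omega$ have a representer theorem for a nondegenerate map $S_{N_1}$. Let $\Sigma$ be the strongly closed semigroup of bounded operators $T$ with $\Omega\circ T\le\Omega$. By Theorem 14 and (2), it contains all contractions in $N_1'$. Define
$$\mathfrak g=\{B\text{ bounded}:B^*=-B,\ e^{tB}\in\Sigma\text{ for all }t\in\mathbb R\}.$$
The product and commutator formulas for exponentials show that $\mathfrak g$ is a real Lie algebra. It is closed under bounded strong limits and under conjugation by orthogonal operators in $N_1'$. It contains the skew-adjoint elements of $N_1'$.

*Step 1. Construction of the algebra.* Fix isometries $s_i\in N_1'$ with $\sum_is_is_i^*=1$. For $i\ne j$ and bounded $T$, put
$$E_{ij}(T)=s_iTs_j^*-s_jT^*s_i^*,\qquad M=\{T:E_{12}(T)\in\mathfrak g\}.$$
Permutations of the $s_i$ are implemented in $N_1'$, so any pair of distinct indices can replace $(1,2)$. We have
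$$E_{12}(T^*)=-E_{21}(T),\qquad[E_{12}(T),E_{23}(T')]=E_{13}(TT'),$$
where brackets with two arguments denote commutators. Thus $M$ is an algebra closed under adjoints, and it contains $N_1'$. By (F1), it is a von Neumann algebra. Its commutant $N\subseteq N_1$ is finite and has infinite multiplicity.

Every projection $p\in M$ satisfies
$$p=s_1^*\exp\big(\tfrac\pi2E_{12}(p)\big)s_2\in\Sigma.$$
So $\Omega$ has a representer theorem for the nondegenerate map $S_N$.

*Step 2. The exponentials of $\mathfrak g$ normalize $N$.* For a bounded operator $B$, write $B_{ij}=s_i^*Bs_j$. Then $B\in M$ if and only if all its entries $B_{ij}$ lie in $M$. Put $\rho_i=1-2s_is_i^*$. Applying $B\mapsto\frac12(B-\rho_iB\rho_i)$, and then the same operation with $j\ne i$, produces
$$s_iB_{ij}s_j^*+s_jB_{ji}s_i^*.\tag{6}$$
For $B\in\mathfrak g$, this equals $E_{ij}(B_{ij})$ and lies in $\mathfrak g$. So $B_{ij}\in M$ for $i\ne j$.

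Apply this conclusion to $[B,E_{ij}(T)]$ with $T\in M$. It gives $B_{ii}T-TB_{jj}\in M$ for $i\ne j$. The case $T=1$ gives $B_{ii}-B_{jj}\in M$, so the same statement holds for $i=j$.

Let $D=\sum_is_iB_{ii}s_i^*$. We have shown that $B-D$ and $[D,T]$ have all their entries in $M$. Hence $[B,M]\subseteq M$. It follows that $e^{tB}$ normalizes $M$, and therefore $N$.

*Step 3. Minimality.* Let $\Omega$ have a representer theorem for any nondegenerate map $S_{N_2}$. The skew-adjoint elements of $N_2'$ lie in $\mathfrak g$, so their exponentials normalize $N$.

We now let $s_i$ denote isometries in $N_2'$ with $\sum_is_is_i^*=1$, and reuse the notation above. The operator $I=\sum_lE_{2l-1,2l}(1)\in N_2'$ is skew-adjoint and satisfies $I^2=-1$. Thus $\rho_i=\exp(\pi s_iIs_i^*)$ normalizes $N$. So does $\exp(\frac\pi2E_{ij}(1))\rho_i$, which exchanges $s_i$ and $s_j$.

Let $b\in N$ satisfy $b^*=\pm b$, and let $c$ be any off-diagonal entry of $b$. By (6) and these exchanges,
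$$s_ics_j^*\pm s_jc^*s_i^*\in N\quad\text{for all }i\ne j.$$
For distinct $i,j,l$, multiply the elements for $(i,l)$ and $(j,l)$. This gives $s_icc^*s_j^*\in N$.

If $\tau$ is a faithful tracial state of $N$, the numbers $\tau(s_i(cc^*)^2s_i^*)$ are therefore all equal. Their sum is at most $\|c\|^4$, so they vanish and $c=0$. Hence $N$ commutes with every $s_js_j^*$.

The same argument applies to the isometries $e^{tB}s_j$, for any skew-adjoint $B\in N_2'$. Differentiating at $t=0$ shows that $N$ commutes with $[B,s_js_j^*]$. Take $B=E_{ij}(T)$ with $T\in N_2'$ and multiply on the left by $s_is_i^*$. We find that $N$ commutes with $s_iTs_j^*$.

By (F4), these operators generate $N_2'$, so $N\subseteq N_2$. Thus $S_\Omega=S_N$ has the required property, and that property determines it uniquely. ∎
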